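\documentclass[12pt,floatfix]{revtex4}

\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Predicting satisfiability at the phase transition by counting small subformulae}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that the satisfiability of a random formula with $N$ variables and $M$ clauses can be read off from its local statistics, even where the two answers are equally likely. For $K$-XOR-SAT, $K$-SAT and positive $1$-in-$K$-SAT with $K\geqslant3$, for every $M$ and every $\ell\leqslant c\ln N$, satisfiability agrees with probability $1-O(\ell^{-1/3})$ with one linear inequality among the numbers of acyclic subformulae with at most $\ell$ clauses. Such numbers locate the threshold of an individual sample to within $O(\sqrt{N/\ell})$ clauses, although the threshold fluctuates by order $\sqrt N$. The coefficients depend on $N$ and $M$; we prove that they exist but do not compute them. Given the coefficients, the test takes linear expected time for any fixed error probability, and time $N^{1+\epsilon}$ for an error probability that tends to zero. The results extend to all boolean constraints that meet two nondegeneracy conditions, at densities below the percolation point of implications.
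\end{abstract}

\maketitle

\section{Introduction}

Random constraint satisfaction problems are a shared testing ground for computer science and statistical physics. A formula with $N$ boolean variables and $M$ random clauses is almost always satisfiable when $M/N$ is small, and almost never when it is large. Since the experiments of \cite{ckt,msl}, the standard source of hard instances has been the crossover point, where the two outcomes are equally likely. Away from this point the answer can be guessed from $M/N$. At the crossover the ratio says nothing, and the answer appears to depend on the formula as a whole.

Knysh, Smelyanskiy and Morris \cite{ksm} approached the transition by suppressing fluctuations. They trimmed a formula to its core by local rules, fixed the size of the core, and computed the annealed entropy of what remained. This gives the exact threshold for $K$-XOR-SAT, a close upper bound for positive $1$-in-$3$-SAT, and almost no improvement for $3$-SAT. Their work raises the question of how much of the difference between satisfiable and unsatisfiable samples can be removed by fixing local quantities. They also record the common view that every algorithm finds the problem hardest at the crossover. The two matters are linked, because local quantities are easy to compute.

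Much is now known about the ensemble as a whole. For $K$-SAT, Friedgut \cite{friedgut} showed that the transition is sharp, Carenini \cite{carenini} showed that its location converges, and Achlioptas and Vorobyev \cite{av} identified the limit with the survey propagation value. Wilson \cite{wilson} used irrelevant clauses to show that the transition is spread over at least order $\sqrt N$ clauses. A matching variance bound for $K\geqslant3$ was obtained in \cite{openai}. These results do not say which formulae inside the window are satisfiable. On that question the evidence we know of is experimental. Classifiers trained on $3$-SAT at the crossover reach an accuracy of about $70\%$ with selected features \cite{xhl}, and above $80\%$ with neural networks \cite{cameron}. In physics, it has been suggested that a disordered transition can look sharper when each sample is measured from its own critical point \cite{psz}.

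We show that local quantities account for all of the leading fluctuation. For $K$-XOR-SAT, $K$-SAT and positive $1$-in-$K$-SAT with $K\geqslant3$, the numbers of acyclic subformulae with at most $\ell\leqslant c\ln N$ clauses determine the threshold of a sample to within $O(\sqrt{N/\ell})$. One linear inequality among these numbers decides satisfiability with error probability $O(\ell^{-1/3})$, for every $M$. In particular, at the crossover these problems can be decided with vanishing error in almost linear time.

There are three restrictions. The coefficients of the inequality depend on $N$ and $M$ and must be supplied to the algorithm. The test produces neither a solution nor a proof of unsatisfiability. For general boolean constraints we need two nondegeneracy conditions and a density below the percolation point of implications. For the three problems above, that point is at infinity.

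The proof has two steps. First we show that removing one clause rarely delays the transition by much. The use of such delays comes from \cite{carenini} and the work surveyed in \cite{panchenko}, where the tail exponent $2(K-1)/K$ is obtained for deleting a variable in $K$-SAT. We need a third moment and general constraints. We obtain both by combining Friedgut's replacement of literals by clauses \cite{friedgut} with the theorem of Park and Pham \cite{pp}. Second, we expand the threshold in orthogonal polynomials of the clauses. The first step controls the terms of high degree and the terms that contain a cycle, and by symmetry the other terms are subformula counts. Such expansions go back to \cite{janson,friedgut}, and cutting them at logarithmic degree is familiar from spin glasses \cite{chatterjee}.

Section \ref{sec:model} defines the ensembles. Sections \ref{sec:delay} and \ref{sec:expansion} carry out the two steps. Section \ref{sec:transition} obtains the main results, Theorems \ref{thm:threshold}--\ref{thm:three}, and section \ref{sec:summary} summarizes them. The counting algorithm is in the Appendix.

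\section{\label{sec:model}Random boolean formulae}

An ensemble is a finite list of relations $R\subseteq\{0,1\}^K$, $K\geqslant2$, with positive probabilities. A random clause applies a random relation to $K$ variables drawn independently and uniformly from the $N$ variables. We take an infinite sequence of independent clauses and write $F_M$ for the first $M$ of them. The \textit{threshold} $\tau$ of the sample is the least $M$ for which $F_M$ is unsatisfiable.

With probability bounded away from zero, none of the first $O(N)$ clauses repeats a variable. The error probabilities in Theorems \ref{thm:threshold}--\ref{thm:three} therefore also hold, with larger constants, when the variables in a clause must be distinct.

The graph of a formula joins each clause to its variables, with one edge for each occurrence. A \textit{forest} is a formula whose graph has no cycle. Let $X_H(F)$ be the number of subsets of the clauses of $F$ that become $H$ when the variables are renamed, with $X_\emptyset=1$. A \textit{forest statistic of order $\ell$} is a function
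\begin{equation}
g(F)=\sum_H a_HX_H(F),
\end{equation}
where $H$ runs over forests with at most $\ell$ clauses and the $a_H$ are real numbers.

We make two assumptions, which also appear in the classification of sharp boolean thresholds \cite{cd,istrate}.
\begin{enumerate}
\item[(i)] For each $a\in\{0,1\}$, a random relation rejects $(a,\ldots,a)$ with probability at least $\kappa>0$.
\item[(ii)] In every relation each position takes both values, and no two positions are forced to differ.
\end{enumerate}

By (ii), \textit{a connected formula with at most one cycle is satisfiable}. A tree can be satisfied by working outward from any value of any variable. Each clause on a cycle restricts its two cycle positions to a binary relation, which is equality or has at least three pairs. The same is true of the composition of these relations, so the composition contains a pair $(a,a)$. We satisfy the cycle in this way and then work outward.

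We say that $x_i=a$ \textit{implies} $x_j=b$ in $R$ if no tuple of $R$ has $(x_i,x_j)=(a,1-b)$. Let $\Lambda_{ab}$ be the expected number of ordered pairs of positions $i\neq j$ with this property in a random relation. Let $\lambda$ be the spectral radius of the $2\times2$ matrix $\Lambda$. The percolation point of implications is $M/N=1/\lambda$. We fix
\begin{equation}
\alpha>0\ \text{ with }\ \alpha\lambda<1,\qquad L=\lfloor\alpha N\rfloor,\qquad \Delta=\lceil N^{2/3}\rceil .
\end{equation}
Throughout, $N$ is large. The positive constants $c,C$ may change from line to line. They depend on the ensemble and other fixed parameters, but never on $N$, $M$ or $\ell$.

\subsection{Irrelevant clauses}

We need to know that $\tau$ is spread over at least order $\sqrt N$ values. The argument is Wilson's \cite{wilson}.

Every assignment gives the same value to at least half of the variables, so the annealing bound reads
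\begin{equation}
\Prob[\tau>M]\leqslant2^N(1-\kappa2^{-K})^M. \label{eq:anneal}
\end{equation}
Choose $L_1\geqslant2N$ of order $N$ such that $\Prob[\tau>L_1/2]\leqslant\mathrm{e}^{-N}$. For small $c_0$, the usual count of connected subgraphs with two independent cycles shows that $F_{\lfloor c_0N\rfloor}$ contains one with probability $O(1/N)$. Hence $\Prob[\tau\leqslant c_0N]=O(1/N)$.

Call a clause of $F_{L_1}$ irrelevant if each of its variables occurs only once in $F_{L_1}$. There are at most $N/K$ such clauses. Their expected number is of order $N$, and changing one clause changes their number by a bounded amount. So there are at least $cN$ of them, except with exponentially small probability.

Condition on the subsequence of the other clauses. Its set of positions is uniformly distributed among the sets of that size. If $\tau\leqslant L_1$, then $\tau$ is the position of the $k$-th clause of the subsequence, where $k$ is fixed by the conditioning. Thus $\tau=t$ requires that exactly $k$ of the first $t$ positions belong to the subsequence. For $c_0N\leqslant t\leqslant L_1/2$ this is a hypergeometric point probability, of size $O(N^{-1/2})$. We have proved the following.

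\begin{lemma}\label{lem:spread}
$\Prob[\tau\leqslant c_0N]\leqslant C/N$, and $\Prob[\,|\tau-M|\leqslant\delta\,]\leqslant C\delta/\sqrt N$ for all $M$ and all $\delta\geqslant1$.
\end{lemma}

\section{\label{sec:delay}Removing a clause}

Let $e$ be the $i$-th clause, $i\leqslant L$. Let $\tau^{(i)}$ be the least $M$ for which $F_M$ is unsatisfiable even when $e$ is ignored. The \textit{delay} is
\begin{equation}
d_i=\min(\tau^{(i)},L)-\min(\tau,L)\geqslant0 .
\end{equation}
We show that long delays are rare. A set of assignments that survives many more clauses puts few restrictions on the variables around $e$. A few restrictions, far enough from $e$, cannot prevent $e$ from being satisfied.

\subsection{Concept of a \textit{durable} set}

In this subsection there are $n$ variables and $S\subseteq\{0,1\}^n$ is arbitrary. A collection of clauses or literals \textit{kills} $S$ if no element of $S$ satisfies all of them. We call $S$ \textit{$t$-durable} if $t$ random clauses kill it with probability at most $1/4$. Supersets of a $t$-durable set are $t$-durable. If $S$ is not $t$-durable, then splitting the clauses into blocks gives
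\begin{equation}
\Prob[S\text{ survives }r\text{ random clauses}]\leqslant(3/4)^{\lfloor r/t\rfloor}. \label{eq:blocks}
\end{equation}
We say that $S$ \textit{shatters} a set of variables if every assignment of those variables extends to an element of $S$. For a partial assignment $\beta$, let $S[\beta]$ be the set of elements of $S$ that agree with it.

We first compare literals with clauses. Let $S'$ be nonempty. Suppose that a fraction $b_a$ of the variables equals $a$ throughout $S'$, and put $b=\max(b_0,b_1)$. A uniformly random literal kills $S'$ with probability $(b_0+b_1)/2\leqslant\min(b,1/2)$. A random clause kills it with probability at least $\kappa b^K$.

For an integer $k$, put $h=\lceil(8k)^K/\kappa\rceil$. If $b\geqslant1/(8k)$, then $h$ clauses kill $S'$ with probability above $1/2$. Otherwise the literal kills it with probability below $1/(8k)$. In both cases, replacing the literal by $h$ clauses lowers the probability of killing by at most $1/(8k)$. This is trivially true for empty $S'$ as well.

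Make this replacement for each of $k$ independent literals in turn, conditioning on all the other literals and clauses. If $S$ is $t$-durable and $kh\leqslant t$, it follows that $k$ literals kill $S$ with probability at most $3/8$. For $t$ above a constant $t_0$ we may take
\begin{equation}
k\geqslant ct^\gamma,\qquad\gamma=1/(K+1).
\end{equation}
Here $k\leqslant16n$, since otherwise the literals would contradict each other with probability above $3/8$. A Poisson number of literals with mean $k/8$ exceeds $k$ with probability at most $1/8$. Hence a set that contains each of the $2n$ literals independently with probability
\begin{equation}
p=1-\mathrm{e}^{-k/(16n)}\geqslant k/(32n)
\end{equation}
kills $S$ with probability at most $1/2$.

We now use the theorem of Park and Pham \cite{pp}, in the following form. \textit{There is an absolute constant $C_0$ with this property. Let $\mathcal{U}$ be an increasing family of subsets of a finite set, whose minimal members have size at most $w$, where $w\geqslant2$. Suppose that a $p$-random subset belongs to $\mathcal{U}$ with probability at most $1/2$. Then there is a family $\cG$ such that every member of $\mathcal{U}$ contains a member of $\cG$, and $\sum_{G\in\cG}\big(p/(C_0\ln w)\big)^{|G|}\leqslant1/2$.}

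Apply it to the increasing family generated by the sets of at most $w$ literals that kill $S$. Discard the members of $\cG$ that contain two opposite literals, and replace each other member by its set of variables. We obtain a family $\cG(S)$ of nonempty sets of variables with
\begin{equation}
\sum_{G\in\cG(S)}(u/n)^{|G|}\leqslant\frac12,\qquad u=\frac{ct^\gamma}{\ln w}. \label{eq:cover}
\end{equation}
If $S$ fails to shatter a set of at most $w$ variables, then a missing assignment kills $S$, so that set contains a member of $\cG(S)$. Fix one such family for every $t$-durable $S$.

Let $W$ be the set obtained by drawing at most $w$ variables independently and uniformly, and suppose that $u\geqslant2w$. The set $W$ contains $r$ prescribed variables with probability at most $(w/n)^r$. By (\ref{eq:cover}), a $t$-durable set fails to shatter $W$ with probability at most $w/u$.

We get higher powers of $w/u$ by allowing a few exceptional variables. For arbitrary $S$, define a \textit{chain} to be a sequence of disjoint sets $G_1,\ldots,G_q$, $q\geqslant1$, with assignments $\beta_1,\ldots,\beta_q$ on them. We require for each $r\leqslant q$ that $S[\beta_1,\ldots,\beta_{r-1}]$ be $t$-durable and that $G_r$ belong to its family. The size of the chain is $\sum_r|G_r|$. A set $G$ has $2^{|G|}$ assignments. Summing over the links from last to first and using (\ref{eq:cover}), we find
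\begin{equation}
\sum_{\text{chains}}\Big(\frac{u}{2n}\Big)^{\text{size}}\leqslant\sum_{q\geqslant1}2^{-q}=1 .
\end{equation}
So $W$ contains a chain of size at least $j$ with probability at most $(2w/u)^j$.

Suppose that it contains none, and let $\beta$ be an assignment of $W$ such that $S[\beta]$ is $t$-durable. Then $S[\beta|_B]$ is $t$-durable for every $B\subseteq W$. Start from $B=\emptyset$. While $S[\beta|_B]$ fails to shatter $W\setminus B$, add to $B$ a member of $\cG(S[\beta|_B])$ contained in $W\setminus B$. This builds a chain, so it stops with $|B|<j$.

\begin{lemma}\label{lem:shatter}
Let $t\geqslant t_0$, $w\geqslant2$ and $u=ct^\gamma/\ln w\geqslant2w$, and let $W$ be as above.
\begin{enumerate}
\item[(a)] A $t$-durable set shatters $W$ with probability at least $1-w/u$.
\item[(b)] For any $S$ and $j\geqslant1$, the following holds with probability at least $1-(2w/u)^j$. For every assignment $\beta$ of $W$ such that $S[\beta]$ is $t$-durable, there is $B\subseteq W$ with $|B|<j$ such that $S[\beta|_B]$ shatters $W\setminus B$.
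\end{enumerate}
\end{lemma}

\subsection{Cavity around a clause}

Fix an integer $j\geqslant1$. We construct a small region around $e$ in which fewer than $j$ boundary conditions cannot obstruct $e$.

A \textit{labelled path} is a simple path $e,x_0,e_1,x_1,\ldots,e_k,x_k$ in the graph of $F_L$, together with values $a_0,\ldots,a_k$. Step $r$ is \textit{free} if $x_{r-1}=a_{r-1}$ implies $x_r=a_r$ through the two positions of $e_r$ that the path uses. The \textit{cost} is the number of steps that are not free. Let $I$ be the set of variables reached at cost at most $j$. The \textit{cavity} $\cC$ consists of the clauses of $F_L$ that contain a variable of $I$. Its \textit{boundary} $W$ is the set of its variables outside $I$. Every vertex in the graph of $\cC$ lies on a labelled path of cost at most $j+1$, if we also allow paths to end at a clause. Fix such a path $P_v$ from $e$ to each vertex $v$.

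\textit{Size and cycles.} For a given pair of positions, a step to a new clause and a new variable can be made in at most $LN$ ways, each present with probability $N^{-2}$. Consider labelled paths of $k$ steps and cost at most $j+1$ from a prescribed variable. Their expected number is bounded by the entries of $O((k+1)^{j+1})$ products of $k$ bounded matrices, in which all but at most $j+1$ factors equal $\alpha\Lambda$. Since $\alpha\lambda<1$, it is at most $C\rho^k$ for some $\rho<1$.

Call a piece of such a path, or a single edge, a \textit{segment}. Grow a subgraph from $e$ by adding $r$ segments, where $r$ is bounded. Each segment starts at an old vertex and is otherwise new, except that its last vertex may also be old. In that case call the segment \textit{closing}. If there are $k\geqslant1$ edges in all, then each length and each old endpoint has $O(k)$ choices. A closing segment has one more edge than it has new vertices, which costs a factor $1/N$. The expected number of such subgraphs with $h$ closing segments is therefore at most
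\begin{equation}
Ck^{3r}\rho^{k/2}N^{-h}. \label{eq:segments}
\end{equation}

Given any $r$ clauses of $\cC$, add for each one the part of its path after the last old vertex. This yields a subgraph that contains all of them and has at most $r$ segments. Multiplying (\ref{eq:segments}) by $(k+1)^r$ and summing over $k$ gives $\E|\cC|^r\leqslant C$ for each fixed $r$.

The sums $P_v+vv'+P_{v'}$ modulo $2$, over the edges $vv'$, generate the cycle space of $\cC$. If $\cC$ has two independent cycles, then so does a union of four paths and two edges. Build that union segment by segment, and stop at the second closing segment. Each path contributes at most one segment that is not closing, so at most eight segments are used. By (\ref{eq:segments}), this event has probability $O(N^{-2})$.

\textit{Independence.} Define the \textit{cavity data} to be $I$, all occurrences of its variables in $F_L$, and the relations of the clauses of $\cC$. Change the other relations arbitrarily, and put arbitrary variables from outside $I$ in the other positions. We claim that $I$ does not change.

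Paths of cost at most $j$ use only variables of $I$, so they persist. Suppose that a new such path left $I$. At its first exit it would use a position that originally held some variable $y\notin I$. The same path would then have reached $y$ in the original formula, a contradiction. So each value of the cavity data is a product event. Given the data, the remaining positions hold independent uniform variables from outside $I$, and the remaining relations keep their original law.

\textit{Extension.} Suppose that $\cC$ has at most one cycle. Let $\cC'\subseteq\cC$, let $\sigma$ satisfy all of $\cC'$ except possibly $e$, and let $B\subseteq W$ have $|B|<j$. We claim that some solution of $\cC'$ agrees with $\sigma$ on $B$.

Suppose not. Add to $\cC'$ the unit clauses $x=\sigma_x$, $x\in B$, which we call \textit{pins}, and take a minimal unsatisfiable subformula $U$. It is connected. It contains $e$, because $\sigma$ satisfies everything else. It contains a pin, because a connected formula with at most one cycle is satisfiable.

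Delete from the graph of $U$ the variables that occur only once in $U$. By (ii) and minimality, every clause other than a pin still has degree at least two. So the leaves of the remaining graph are the pins. This graph has no more edges than vertices, and hence has fewer than $j$ vertices of degree three or more.

In this graph take a simple path $e,x_0,e_1,\ldots,x_k$ to a pinned variable. Mark step $r$ if $x_{r-1}$ or $e_r$ has degree at least three. Fewer than $j$ steps are marked. Along a maximal run of unmarked steps, each clause imposes a binary relation on its two path variables, and the inner variables of the run occur nowhere else in $U$.

The composition of these relations is not all of $\{0,1\}^2$, since otherwise the run could be deleted from $U$. So some value at the start of the run permits only one value at its end. By (ii), the set of permitted values along the run is never empty, and once it contains both values it continues to do so. It is therefore a single value at every variable of the run.

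These values make all steps of the run free. Different runs have no path variable in common, so we can label the whole path at cost less than $j$. Thus $x_k\in I$, which contradicts $x_k\in W$.

\begin{lemma}\label{lem:cavity}
For each fixed $j$ the cavity has the following properties.
\begin{enumerate}
\item[(a)] Each moment of $|\cC|$ is bounded, and $\cC$ has more than one cycle with probability $O(N^{-2})$.
\item[(b)] Given the cavity data, the boundary positions hold independent uniform variables from outside $I$. Independently of them, the clauses outside $\cC$ are independent random clauses on the variables outside $I$.
\item[(c)] Suppose that $\cC$ has at most one cycle and that $\sigma$ satisfies $\cC'\setminus\{e\}$, where $\cC'\subseteq\cC$. Then the values of $\sigma$ on any fewer than $j$ boundary variables extend to a solution of $\cC'$.
\end{enumerate}
\end{lemma}

\subsection{Bound on the delay}

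Fix $A>0$. We bound $\Prob[d_i\geqslant T]$ for a large integer $T\leqslant L$. Set
\begin{equation}
w=\lfloor T^{\gamma/8}\rfloor,\qquad t=\lceil\sqrt T\rceil,\qquad s=\lceil T^{(A+1)/\gamma}\rceil .
\end{equation}
For $s$-durable sets, the failure probability in Lemma \ref{lem:shatter}(a) is at most $T^{-A}$. For $t$-durable sets, the failure probability in Lemma \ref{lem:shatter}(b) is at most $T^{-\gamma j/4}$. Choose $j$, depending only on $A$ and $K$, so that $s^2T^{-\gamma j/4}\leqslant T^{-A}$, and form the cavity with this $j$.

By Lemma \ref{lem:cavity}(a), $K|\cC|\leqslant w$ except with probability $O(T^{-A})$. Condition on cavity data with this property. List the clauses outside $\cC$ in their order of appearance. Extend the list indefinitely by independent clauses on the variables outside $I$, and let $S_m$ be the set of solutions of the first $m$ clauses of the list. By Lemma \ref{lem:cavity}(b), this whole sequence of sets is independent of $W$.

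Let $\theta$ be the first $m\geqslant0$ for which $S_m$ is not $s$-durable. It is a stopping time. Each of the following statements fails with probability $O(T^{-A})$.
\begin{enumerate}
\item If $\theta\geqslant1$, then $S_{\theta-1}$ shatters $W$. This is Lemma \ref{lem:shatter}(a).
\item The set $S_{\theta+s^2}$ is empty. This is (\ref{eq:blocks}).
\item For every $m\in[\theta,\theta+s^2)$, the conclusion of Lemma \ref{lem:shatter}(b) holds for $S_m$. This follows from the choice of $j$.
\item For every such $m$ and every assignment $\beta$ of $W$, if $S_m[\beta]$ survives the next $\lfloor T/2\rfloor$ clauses of the list, then it is $t$-durable. By (\ref{eq:blocks}), the failure probability is at most $s^22^w(3/4)^{\sqrt T/3}$.
\end{enumerate}

Suppose that all four hold, that $\cC$ has at most one cycle, and that $d_i\geqslant T$. Then $\tau+T\leqslant L$, and some $\sigma$ satisfies all of $F_{\tau+T-1}$ except $e$. Write $F_\tau$ as the union of a part $\cC'$ of the cavity and the first $m$ clauses of the list.

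The cavity is satisfiable and $F_\tau$ is not, so statement 1 gives $m\geqslant\theta$. The restriction of $\sigma$ lies in $S_m$, so statement 2 gives $m<\theta+s^2$. Moreover, $\sigma$ satisfies the next $T-1-w\geqslant T/2$ clauses of the list. By statement 4, $S_m[\sigma|_W]$ is $t$-durable.

Statement 3 now gives $B\subseteq W$ with $|B|<j$ such that $S_m[\sigma|_B]$ shatters $W\setminus B$. By Lemma \ref{lem:cavity}(c), some solution of $\cC'$ agrees with $\sigma$ on $B$. By shattering, some element of $S_m$ agrees with that solution on the boundary. Together they satisfy $F_\tau$, which is impossible. This proves the bound we need.

\begin{lemma}\label{lem:delay}
For every $A>0$ there is $C$ such that $\Prob[d_i\geqslant T]\leqslant C(T^{-A}+N^{-2})$ for all $i\leqslant L$ and $T\geqslant1$.
\end{lemma}

\section{\label{sec:expansion}Expansion in subformulae}

We now show that a symmetric quantity which responds weakly to a single clause is close to a forest statistic. This section does not use (i), (ii) or the condition $\alpha\lambda<1$. We write $\|Y\|_3=(\E|Y|^3)^{1/3}$. We use the Efron--Stein inequality \cite{blm}: a function $Y$ of independent clauses has variance at most $\frac12\sum_i\E(Y-Y_i')^2$, where $Y_i'$ is obtained by redrawing clause $i$.

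\subsection{Removing the cycles}

Let $\Phi$ be a formula with a Poisson number of clauses, of mean $\mu\leqslant\alpha N$. Each possible clause $e$ then has an independent Poisson multiplicity $\Phi_e$, whose mean we call $\mu_e$. Let $f$ be a bounded function of $\Phi$ that is invariant under renaming the variables. Put $\nabla_ef(\Phi)=f(\Phi+e)-f(\Phi)$, and assume that
\begin{equation}
\sum_e\mu_e\,\E|\nabla_ef|^3\leqslant CN. \label{eq:third}
\end{equation}

For a multiset $A$ of clauses with multiplicities $A_e$, write $\nabla_A=\prod_e\nabla_e^{A_e}$ and $\nu(A)=\prod_e\mu_e^{A_e}/A_e!$. Let $\psi_A$ be the product over $e$ of the Charlier polynomials of degree $A_e$ in $\Phi_e$, with leading coefficients $1/A_e!$. The orthogonal expansion of $f$ is \cite{lp}
\begin{equation}
f=\sum_A(\E\nabla_Af)\,\psi_A,\qquad \E f^2=\sum_Aw(A),\qquad w(A)=\nu(A)\,(\E\nabla_Af)^2. \label{eq:charlier}
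\end{equation}
Applying the same identity to $\nabla_Bf$ gives
\begin{equation}
\nu(B)\,\E(\nabla_Bf)^2=\sum_{A\supseteq B}w(A)\prod_e\binom{A_e}{B_e}. \label{eq:parseval}
\end{equation}
Sum this over single clauses $B=\{e\}$. By (\ref{eq:third}) and H\"older's inequality, $\sum_A|A|\,w(A)\leqslant CN$. Hence
\begin{equation}
\sum_{|A|>\ell}w(A)\leqslant CN/\ell. \label{eq:high}
\end{equation}

Next consider the terms with a cycle. Say that $B$ \textit{closes} $e$ if $B$ is connected, has fewer than $\ell$ clauses, and contains the variables in two different positions of $e$. The empty formula closes $e$ if $e$ repeats a variable. Every $A$ with $|A|\leqslant\ell$ that is not a forest contains $e+B$ for some such pair. Since $\nu(e+B)\leqslant\mu_e\nu(B)$, equation (\ref{eq:parseval}) bounds the total weight of these $A$ by
\begin{eqnarray}
\sum_e\mu_e\sum_{B\text{ closes }e}\nu(B)\,\E(\nabla_B\nabla_ef)^2
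&\leqslant&2^\ell\sum_e\mu_e\sum_{B\text{ closes }e}\nu(B)\sum_{S\subseteq B}\E\big(\nabla_ef(\Phi+S)\big)^2\nonumber\\
&=&2^\ell\sum_e\mu_e\,\E\big[(\nabla_ef(\Phi))^2Z_e\big]. \label{eq:mecke}
\end{eqnarray}
Here $S$ runs over the $2^{|B|}$ subsets of the clauses of $B$, with copies treated as distinct. The variable $Z_e$ counts the subsets of $\Phi+\Phi'$ that close $e$, where $\Phi'$ is an independent copy of $\Phi$. The inequality is Cauchy--Schwarz. The equality is the multivariate Mecke formula \cite{lp}, with $S$ the part of $B$ that lies in $\Phi$.

To bound $Z_e$, fix a variable $x$. A connected set of $k$ clauses containing $x$ has a spanning tree rooted at $x$. In that tree one position of each clause matches a position of its parent, or $x$ itself. By Cayley's formula, the expected number of such sets in $\Phi+\Phi'$ is at most
\begin{equation}
\frac{(k+1)^{k-1}}{k!}\Big(\frac{2\mu K^2}{N}\Big)^k\leqslant C^k. \label{eq:cayley}
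\end{equation}

Let $Z(x)$ count these sets for $k<\ell$. Let $Z(x,y)$ count those that also contain $y$, where the empty set is taken to contain only $x$. The union of three sets counted by $Z(x)$ is a connected set of $k<3\ell$ clauses, and it arises from at most $8^k$ triples. Thus $\E Z(x)^3\leqslant C^\ell$. Each set has at most $K\ell$ variables, so $\sum_yZ(x,y)^3\leqslant K\ell\,Z(x)^3$.

Now $Z_e$ is at most the sum of $Z(x,y)$ over the pairs of positions of $e$. In a random clause, two positions hold independent uniform variables. Therefore
\begin{equation}
\sum_e\mu_e\,\E Z_e^3\leqslant\frac{\mu}{N}\,C^\ell\leqslant C^\ell .
\end{equation}
By H\"older's inequality and (\ref{eq:third}), the expression (\ref{eq:mecke}) is at most $C^\ell N^{2/3}$. This is at most $N/\ell$ for $\ell\leqslant c\ln N$.

Let $g$ be the part of (\ref{eq:charlier}) indexed by forests with at most $\ell$ clauses. A forest has no repeated clause, so $\psi_A=\prod_{e\in A}(\Phi_e-\mu_e)$. Expanding the products writes $g$ as a combination of monomials $\prod_{e\in A'}\Phi_e$ with $A'$ a forest. By symmetry, the coefficient depends only on the type $H$ of $A'$ up to renaming. The monomials of type $H$ add up to $X_H(\Phi)$. So $g$ is a forest statistic of order $\ell$, and together with (\ref{eq:high}) we have
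\begin{equation}
\E\big(f(\Phi)-g(\Phi)\big)^2\leqslant CN/\ell\qquad(1\leqslant\ell\leqslant c\ln N). \label{eq:poisson}
\end{equation}

\subsection{Fixed number of clauses}

Let $M\leqslant\alpha N$. Let $Y$ be a function of $F_M$ that is invariant under renaming variables and reordering clauses, with $\|Y-Y_1'\|_3\leqslant1$. If $M\leqslant2\Delta$, then $Y$ has variance at most $\Delta\leqslant N/\ell$, and a constant approximates it well enough.

Otherwise let $J$ be an independent Poisson variable of mean $M-\Delta$, and put $\Phi=F_J$. Then $\Prob[J\geqslant M]\leqslant\mathrm{e}^{-cN^{1/3}}$. For $|\Phi|\leqslant M$, let $f(\Phi)$ be the mean of $Y$ when $\Phi$ is completed to $M$ clauses at random. For $|\Phi|>M$, put $f(\Phi)=\E Y$.

If $|\Phi|<M$, then $f(\Phi)$ is the average of $f(\Phi+e')$ over a random clause $e'$. By Jensen's inequality, $\|\nabla_ef\|_3\leqslant1$ for a random $e$, given any such value of $J$. The event $J\geqslant M$ is negligible, because $\|Y-\E Y\|_3\leqslant M$. So (\ref{eq:third}) holds. The Efron--Stein inequality for the last $M-J$ clauses gives $\E(Y-f(\Phi))^2\leqslant C\Delta$.

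By (\ref{eq:poisson}), $\E(Y-g(F_J))^2\leqslant CN/\ell$. The same bound, with $C$ doubled, must hold for some fixed value $J=M'\leqslant M$. Finally, average over the order of the clauses of $F_M$. This leaves $Y$ unchanged and cannot increase the mean square error. For $|H|\leqslant M'$ it makes the replacement
\begin{equation}
X_H(F_{M'})\ \longrightarrow\ X_H(F_M)\binom{M'}{|H|}\Big/\binom{M}{|H|}, \label{eq:thin}
\end{equation}
so the result is again a forest statistic. After rescaling we obtain the following.

\begin{theorem}\label{thm:general}
Let $M\leqslant\alpha N$. Let $Y$ be a function of $F_M$ that is invariant under renaming variables and reordering clauses, with $\|Y-Y_1'\|_3\leqslant b$. For every $1\leqslant\ell\leqslant c\ln N$ there is a forest statistic $g$ of order $\ell$ such that
\begin{equation}
\E\big(Y-g(F_M)\big)^2\leqslant Cb^2N/\ell .
\end{equation}
\end{theorem}

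The minimum number of violated clauses meets the hypothesis with $b=1$, for any constraints on any finite domain. So does the corresponding free energy at any temperature.

\section{\label{sec:transition}Satisfiability transition}

\subsection{Threshold of an individual sample}

Write $\tau_L=\min(\tau,L)$, and let $m$ be an integer median of $\tau_L$. By Lemma \ref{lem:spread}, $m\geqslant cN$. Let $\hat\tau$ be the point of the interval $[m-\Delta,m+\Delta]$ nearest to $\tau_L$, and put $M_0=m-\Delta$.

Redrawing clause $i$ leaves $\tau^{(i)}$ unchanged. So it changes $\hat\tau$ by at most $\min(d_i,2\Delta)+\min(d_i',2\Delta)$, where $d_i'$ has the same law as $d_i$. Lemma \ref{lem:delay} with $A=4$ gives
\begin{equation}
\E|\hat\tau-\hat\tau_i'|^3\leqslant C\sum_{T=1}^{2\Delta}T^2\big(T^{-4}+N^{-2}\big)\leqslant C. \label{eq:increment}
\end{equation}
By the Efron--Stein inequality, $\hat\tau$ has variance $O(N)$. Its median $m$ lies within one standard deviation of its mean, so
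\begin{equation}
\Prob[\,|\tau_L-m|\geqslant\Delta\,]\leqslant CN/\Delta^2\leqslant CN^{-1/3}. \label{eq:clip}
\end{equation}

The value of $\hat\tau$ depends only on the first $M_0+2\Delta$ clauses, and not on the order of the first $M_0$. Put $Y=\E[\hat\tau\,|\,F_{M_0}]$. The Efron--Stein inequality for the remaining $2\Delta$ clauses gives $\E(\hat\tau-Y)^2\leqslant C\Delta$. By (\ref{eq:increment}) and Jensen's inequality, Theorem \ref{thm:general} applies to $Y$. We obtain a forest statistic $g$ of order $\ell$ with
\begin{equation}
\E\big(\hat\tau-g(F_{M_0})\big)^2\leqslant CN/\ell. \label{eq:main}
\end{equation}
Chebyshev's inequality and (\ref{eq:clip}) now give the first main result.

\begin{theorem}\label{thm:threshold}
Assume (i), (ii) and $\alpha\lambda<1$. For every $1\leqslant\ell\leqslant c\ln N$ there is a forest statistic $g$ of order $\ell$ such that, for all $x>0$,
\begin{equation}
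\Prob\Big[\,\big|\min(\tau,\lfloor\alpha N\rfloor)-g(F_{M_0})\big|>x\sqrt{N/\ell}\,\Big]\leqslant\frac{C}{x^2}+\frac{C}{N^{1/3}} .
\end{equation}
\end{theorem}

\subsection{Test for satisfiability}

Now fix $\alpha'<\alpha$ and let $M\leqslant\alpha'N$. If $|M-m|\geqslant\Delta$, then by (\ref{eq:clip}) a constant answer is wrong with probability $O(N^{-1/3})$. Suppose that $|M-m|<\Delta$. Then $F_M$ is satisfiable exactly when $\hat\tau>M$.

Let $\bar\tau$ and $\bar g$ be the conditional means of $\hat\tau$ and $g(F_{M_0})$, given the unordered formula $F_M$. By (\ref{eq:thin}), $\bar g$ is a forest statistic of $F_M$ of order $\ell$. By (\ref{eq:main}), $\E(\bar\tau-\bar g)^2\leqslant CN/\ell$.

The unordered formula determines whether $\hat\tau>M$. Hence $F_M$ is satisfiable exactly when $\bar\tau>M$, and $|\bar\tau-M|$ is the conditional mean of $|\hat\tau-M|$. If $|\bar\tau-M|\leqslant\delta$, then $|\hat\tau-M|\leqslant2\delta$ with conditional probability at least $1/2$. For $1\leqslant\delta\leqslant\sqrt N$ we have $M+2\delta<L$, so Lemma \ref{lem:spread} and (\ref{eq:clip}) give
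\begin{equation}
\Prob[\,|\bar\tau-M|\leqslant\delta\,]\leqslant2\,\Prob[\,|\hat\tau-M|\leqslant2\delta\,]\leqslant\frac{C\delta}{\sqrt N}+\frac{C}{N^{1/3}} .
\end{equation}
The test $\bar g>M$ can be wrong only if $|\bar\tau-M|\leqslant\delta$ or $|\bar\tau-\bar g|>\delta$. The second event has probability at most $CN/(\ell\delta^2)$. We take $\delta=\sqrt N\,\ell^{-1/3}$, absorb $M$ into the constant term, and rename $\alpha'$ as $\alpha$.

\begin{theorem}\label{thm:test}
Assume (i), (ii) and $\alpha\lambda<1$. For every $M\leqslant\alpha N$ and every $1\leqslant\ell\leqslant c\ln N$ there are coefficients $a_H$, indexed by forests with at most $\ell$ clauses, such that
\begin{equation}
\Prob\Big[\,F_M\text{ is satisfiable}\iff\sum_Ha_HX_H(F_M)>0\,\Big]\geqslant1-C\ell^{-1/3}. \label{eq:test}
\end{equation}
\end{theorem}

Appendix \ref{app:count} shows that the coefficients can be written with $C^\ell\ln N$ bits in all. It also shows that the test can be evaluated with an expected $C^\ell N$ arithmetic operations, on numbers of at most that length.

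\subsection{$K$-XOR-SAT, $K$-SAT and positive $1$-in-$K$-SAT}

Let $K\geqslant3$. A clause of $K$-XOR-SAT prescribes a random parity, and a clause of $K$-SAT forbids one random tuple. In both cases any two positions can take all four pairs of values, so $\Lambda=0$.

A clause of positive $1$-in-$K$-SAT, also called Exact Cover, requires exactly one position to equal $1$. Any two positions can take the values $(0,0)$, $(0,1)$ and $(1,0)$. The only nonzero entry of $\Lambda$ is $\Lambda_{10}=K(K-1)$.

All three problems thus satisfy (i) and (ii) and have $\lambda=0$, so $\alpha$ is unrestricted. By (\ref{eq:anneal}) we can take it so large that $\tau<L$ except with exponentially small probability. For $M\geqslant L$ we then answer ``unsatisfiable''. Choosing $\ell$ to be a large constant, or a small multiple of $\ln N$, gives the following.

\begin{theorem}\label{thm:three}
For $K$-XOR-SAT, $K$-SAT and positive $1$-in-$K$-SAT with fixed $K\geqslant3$, Theorem \ref{thm:threshold} holds for $\tau$ itself and Theorem \ref{thm:test} holds for every $M$. For every $\epsilon>0$, an algorithm supplied with advice that depends only on $N$ and $M$ can decide whether $F_M$ is satisfiable
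\begin{enumerate}
\item[(a)] with error probability at most $\epsilon$, using $O(\ln N)$ bits of advice and an expected $O(N)$ operations on words of $O(\ln N)$ bits;
\item[(b)] with error probability $O((\ln N)^{-1/3})$, using $O(N^\epsilon)$ bits of advice and expected time $O(N^{1+\epsilon})$.
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:spread}, there are at least $c\sqrt N$ values of $M$ at which the probability of satisfiability lies between $0.49$ and $0.51$. At these values, an answer based on $N$ and $M$ alone is wrong about half of the time.

\section{\label{sec:summary}Summary}

For $K$-XOR-SAT, $K$-SAT and positive $1$-in-$K$-SAT with $K\geqslant3$, the leading fluctuation of the satisfiability threshold is local. The threshold varies by order $\sqrt N$ from sample to sample. After a forest statistic is subtracted, it varies by only $O(\sqrt{N/\ln N})$. The approach of \cite{ksm} fixes a few parameters of the core. Fixing the numbers of all small acyclic subformulae instead removes almost all uncertainty about satisfiability, although it does not supply the value of the critical ratio.

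The crossover point is therefore not hard for an algorithm that may err with small probability and that knows the coefficients. This says nothing about the cost of finding a solution or a refutation. The guaranteed convergence is logarithmic, and we make no claim about formulae of practical size. The theorems also exclude transitions located at the percolation point $1/\lambda$ itself, such as those of $2$-SAT \cite{twosat} and of $1$-in-$K$-SAT with random signs \cite{acim}.

Two questions remain open. One is whether the coefficients can be computed efficiently from $N$ and $M$. The other is whether an efficiently computable statistic can reduce the remaining fluctuation for $3$-SAT or positive $1$-in-$3$-SAT by a power of $N$.

\appendix

\section{\label{app:count}The Counting Algorithm}

A forest with many components can have about $N^\ell$ copies, so we cannot list them. We use the linked cluster expansion to reduce the count to connected subformulae.

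Introduce an indeterminate $y_T$ of degree $|T|$ for each type $T$ of nonempty connected forest, and discard all terms of total degree above $\ell$. Monomials correspond to forests with at most $\ell$ clauses. Encoding forests by plane trees shows that there are at most $C^\ell$ of them. For a formula $U$, define
\begin{equation}
Q(U)=\sum_{\substack{A\subseteq U\\ A\text{ a forest}}}\ \prod_{\text{components }T\text{ of }A}y_T,\qquad
\omega(U)=\sum_{A\subseteq U}(-1)^{|U\setminus A|}\ln Q(A).
\end{equation}
The coefficients of $Q(F)$ are the numbers $X_H(F)$, and M\"obius inversion gives $\ln Q(F)=\sum_{U\subseteq F}\omega(U)$.

The function $\ln Q$ is additive over formulae with disjoint variables, so $\omega(U)=0$ if $U$ is disconnected. Every term in the series for $\ln Q$ involves at most $\ell$ clauses, so $\omega(U)=0$ if $|U|>\ell$. This justifies the procedure in Table \ref{tab:test}.

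\begin{table}[!ht]
\caption{Outline of the test}
\label{tab:test}
\begin{verbatim}
Test( formula F, order l, coefficients a )
  P = 0;
  for each connected set U of at most l clauses of F
    P = P + omega(U);
  X = coefficients of exp(P), truncated at degree l;
  return( sum of a[H]*X[H] > 0 );
\end{verbatim}
\end{table}

The connected sets are generated by adding one adjacent clause at a time and removing duplicates. The count that gave (\ref{eq:cayley}) shows that their expected number is at most $C^\ell N$. Each $\omega(U)$, and the final exponential, takes $C^\ell$ operations.

It remains to bound the length of the coefficients. Rescale them so that every positive value of $\sum_Ha_HX_H(F_M)$ is at least $1$. Coefficients that satisfy the same inequalities ($\geqslant1$ or $\leqslant0$) on every formula define the same test. This is a feasible linear system with at most $C^\ell$ unknowns and integer entries at most $(M+1)^\ell$. By Cramer's rule it has a rational solution of total length $C^\ell\ln N$ bits, after enlarging $C$.

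\end{document}
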